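\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\xb}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Point Location and Epsilon-Subdifferential Queries on Bounded-Precision Data with a Storage Exponent Sublinear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dichotomic search evaluates the $\epsilon$-subdifferential of a univariate convex piecewise linear-quadratic (PLQ) function in logarithmic time. With $d$ variables, one must locate a point among $n$ pieces, and the published storage bounds for doing so in polylogarithmic time are powers of $n$ whose exponent is linear in $d$. We make the exponent sublinear for data of bounded precision. For fixed $d$ and any $n$ disjoint simplices in $\R^d$, a data structure of size $n^{O(d^{2/3}\log^{3/2}d)}$ finds the simplex containing a query point in $O(\log n)$ time, provided that vertices and queries are rational with polylogarithmically many bits. For a finite-valued convex PLQ function with $n$ pieces of bounded complexity and $O(\log n)$-bit data and queries, the same storage lets us evaluate the support function of the $\epsilon$-subdifferential, and decide membership in it, exactly in $O(\log^2 n)$ time. The improvement is asymptotic in $d$, and preprocessing time is not optimized.
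\end{abstract}

\section{Introduction}

The $\epsilon$-subdifferential collects the slopes that support a convex function up to an error $\epsilon$. Nonsmooth optimization uses it to account for inexact information \cite{BR65,HUL93}. Bajaj, Hare and Lucet \cite{BHL17} computed it in linear time for a univariate convex PLQ function with $n$ pieces. Kumar and Lucet \cite{KL19} lowered the time to $O(\log n)$ by dichotomic search and left functions of two variables as future work. We ask what remains of their result in an arbitrary fixed dimension $d$.

A dichotomic search along a ray is still possible, but each step must find the piece that contains a point. This is the point location problem, which is also the on-line step of explicit model predictive control \cite{TJB03}. Near-linear storage and polylogarithmic query time are available for subdivisions of the plane \cite{Kir83} and of $\R^3$ \cite{PT92}. For $d\ge4$, the general published bounds known to us have an exponent linear in $d$. The arrangement of the facet hyperplanes gives $O(n^d)$ storage \cite{Cha93} (see \cite{EHKS20} for the dependence on $d$), and binary space partitions have size $O(n^{d-1})$ \cite{PY90}.

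We show that the exponent can be $O(d^{2/3}\log^{3/2}d)$. Suppose that $n$ disjoint simplices and the query points have rational coordinates with $w$ bits. Theorem~\ref{t:loc} gives worst-case query time $O(\log n+\log w)$ with storage
\[
O\big((n\,w^{d+1})^{C d^{2/3}(\ln d)^{3/2}}\big),
\]
where $C$ is an absolute constant. The simplices need not form a complex or fill a convex set. For a finite-valued convex PLQ function with $n$ pieces of bounded complexity and $w$-bit data, Theorem~\ref{t:eps} then answers support and membership queries on the $\epsilon$-subdifferential exactly, with the same storage, in $O(w\log(nw))$ time.

The proof treats a branching step as a message about the query. Its cost is the logarithm of its number of outcomes, and its benefit is the information it carries about the answer. We cut the simplices into smaller classes and choose coordinates in which each class is thin in at most about $m$ directions. Two situations arise. In the first, a random Gaussian codebook gives a test whose ratio of cost to benefit is about $d/\sqrt m$. In the second, disjointness lets the thin directions of a single class separate it from most others, and the ratio is about $m$. We take $m\approx d^{2/3}$, and a potential function turns the ratio into a storage exponent.

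Several ingredients have precedents. The classes play the role of the Macbeath regions of \cite{AFM17}. The change of coordinates is a regularized form of the normalizations of Tyler \cite{Tyl87} and Forster \cite{For02}; the latter was applied to point location among hyperplanes in \cite{HKLM20}. The codebook comes from the classical protocol for the vector-in-subspace problem \cite{Raz99}. Using one piece to eliminate many others is in the spirit of the protocol of Yannakakis \cite{Yan91}. The link between ratios of informations and norm inequalities goes back to Ahlswede and G\'acs \cite{AG76}.

Our constants are large, so the bound improves on $n^{d-1}$ only for large $d$. Unlike the bounds of \cite{Cha93,PY90}, it does not cover arbitrary real data.

Section~\ref{s:prel} fixes the model and collects four facts. Section~\ref{s:test} constructs one branching test, and Section~\ref{s:loc} assembles the tests into a point location structure. Section~\ref{s:eps} applies it to the $\epsilon$-subdifferential, Section~\ref{s:ext} covers other piecewise-defined functions, and Section~\ref{s:conc} lists open questions.

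\section{Preliminaries and Notations}\label{s:prel}

The dimension $d\ge2$ is fixed. Constants hidden in $O(\cdot)$ may depend on $d$ unless we call them absolute; the constant in an exponent of $n$ is always absolute. A rational number \emph{has $w$ bits}, $w\ge2$, if its numerator and denominator are at most $2^w$ in absolute value. A vector has $w$ bits if all its coordinates do. We work on a word RAM, so an integer with $O(w)$ bits takes constant storage and arithmetic on such integers takes constant time.

For a convex function $f:\R^d\to\R$ and $\epsilon>0$,
\[
\partial_\epsilon f(\xb)=\{s\in\R^d: f(y)\ge f(\xb)+\ip{s}{y-\xb}-\epsilon\ \text{ for all } y\in\R^d\}.
\]
This compact convex set is described by its support function.

\begin{fact}[{\cite[Theorem XI.2.1.1]{HUL93}}]\label{f:supp}
For every $u\in\R^d$,
\[
\max_{s\in\partial_\epsilon f(\xb)}\ip{s}{u}=\inf_{t>0}\frac{f(\xb+tu)-f(\xb)+\epsilon}{t}.
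\]
\end{fact}

We write $H$ for Shannon entropy and $I(M;\lambda)=H(M)-H(M\mid\lambda)$ for mutual information, with natural logarithms.

\begin{fact}\label{f:info}
Let $M,\lambda$ be finitely valued random variables, and let $\lambda'$ be a copy of $\lambda$ independent of $M$. For any set $\mathcal E$ of pairs, put $a=\Pr((M,\lambda)\in\mathcal E)$ and $b=\Pr((M,\lambda')\in\mathcal E)$. Then $I(M;\lambda)\ge b/2-a$.
\end{fact}

\begin{proof}
The variational formula for relative entropy gives $I(M;\lambda)\ge\E\varphi(M,\lambda)-\ln\E e^{\varphi(M,\lambda')}$ for every $\varphi$. For $\varphi=-1_{\mathcal E}$, the right side is $-a-\ln(1-(1-e^{-1})b)\ge b/2-a$.
\end{proof}

\begin{fact}[{\cite[Lemma 1]{LM00}}]\label{f:LM}
Let $Z$ be a standard normal vector and $P$ a symmetric matrix with $0\preceq P\preceq \mathrm{Id}$ and $\tr P\le m$. For $z>0$,
\[
\Pr\big(|\ip{Z}{PZ}-\tr P|>2\sqrt{mz}+2z\big)\le2e^{-z}.
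\]
\end{fact}

The last fact is a standard cutting argument \cite{Cla87,HW87}. We include the proof to track the dimension.

\begin{fact}\label{f:cut}
Fix a probability distribution on finitely many affine functions on $\R^k$. Any finite subset of $\R^k$ is covered by $\exp(O(k\ln(k+1)))$ disjoint relatively open simplices such that, for each simplex, the functions taking both a positive and a negative value on it have probability at most $1/50$. The hidden constant is absolute.
\end{fact}

\begin{proof}
Whether a function takes both signs on a simplex is determined by its signs at the vertices. Since $h$ functions realize at most $(2h+1)^k$ sign vectors, simplices induce at most $(2h+1)^{k(k+1)}$ subsets of them. The VC dimension is therefore $O(k^2\ln(k+1))$, and by \cite{HW87} there is a $\frac1{50}$-net of $h=O(k^2\ln(k+1))$ functions.

Cut a large simplex containing the finite set by the zero sets of the net, and take the barycentric subdivision. No function of the net takes both signs on one of the resulting relatively open simplices, which gives the probability bound. A maximal chain of faces is determined by a sequence of $k$ hyperplanes and $k$ choices of a side. So there are at most $2^{k+1}(2(h+k+1))^k$ simplices.
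\end{proof}

A \emph{test} is a map $M:\R^d\to\{1,\dots,K\}$ whose value is determined by the signs of a list of affine functions. Its \emph{length} is the length of the list.

\section{Computing one branching test}\label{s:test}

In this section and the next, we are given $n$ pairwise disjoint relatively open simplices in $\R^d$, of any dimensions, whose vertices have $w$ bits. Let $X$ be the finite set of points with $w$ bits that lie in one of them. Put
\[
p=d+1,\qquad \eta=p^{-3},\qquad m=p^{2/3},\qquad \alpha=\frac{m}{50p}.
\]
We assume that $p$ exceeds a suitable absolute constant. Smaller dimensions are handled by appending zero coordinates, which only changes the absolute constant in the final exponent. We identify $x\in\R^d$ with $(x,1)\in\R^p$, so that affine functions become inner products.

We first cut the simplices into classes. The barycentric coordinates of a point of $X$ in its simplex are positive rationals with $O(w)$ bits, so they lie in $[2^{-O(w)},1]$. Two points are in the same \emph{class} if they lie in the same simplex and, for each barycentric coordinate $\beta$, they give the same value of $\lfloor\log_{1+\eta}\beta\rfloor$. The number of classes is at most
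\[
N=C_d\,n\,w^{d+1},
\]
where the constant $C_d$ may be taken as large as we like. We write $\lambda(x)$ for the class of $x$.

\begin{lemma}\label{l:sep}
There are vectors $\ell_{ij}\in\R^p$, indexed by ordered pairs of classes, with $\ip{\ell_{ij}+\ell_{ji}}{x}=1$ for all $x\in X$. If $i$ and $j$ lie in different simplices, then moreover
\[
|\ip{\ell_{ij}}{x}|\le\eta\ \text{ on class } j,\qquad |\ip{\ell_{ij}}{x}-1|\le\eta\ \text{ on class } i.
\]
\end{lemma}

\begin{proof}
For classes in the same simplex, take the constant function $1/2$. Otherwise, the two simplices can be properly separated \cite[Theorem 11.3]{Roc70}. That is, some affine function $h$ is nonnegative on the simplex of $i$, nonpositive on the simplex of $j$, and not identically zero on their union. Pick $x_i$ in class $i$ and $x_j$ in class $j$. The simplices are relatively open, so $h(x_i)-h(x_j)>0$.

On either simplex, $h(x)$ is the sum of the barycentric coordinates of $x$ multiplied by numbers of one sign. Hence $|h(x)-h(x_i)|\le\eta|h(x_i)|$ on class $i$, and $|h(x)-h(x_j)|\le\eta|h(x_j)|$ on class $j$. Let $\ell_{ij}$ represent $(h-h(x_j))/(h(x_i)-h(x_j))$, and let $\ell_{ji}$ represent one minus that function.
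\end{proof}

Now let $x$ be a random point of $X$ with an arbitrary distribution, and let $\lambda=\lambda(x)$. Classes of probability zero are ignored. The next lemma attaches to each class $i$ a matrix $P_i$ that acts as an approximate projection onto the directions in which the class is thin. When points of $\R^p$ are transformed by an invertible matrix $A$, the vectors $\ell_{ij}$ are transformed by $A^{-T}$, so their inner products are unchanged.

\begin{lemma}\label{l:frame}
After a linear change of coordinates in $\R^p$, there are positive definite matrices $\Sigma_i$ and numbers $\tau_i\in(0,1]$ such that the matrices $P_i=\tau_i(\Sigma_i+\tau_i\mathrm{Id})^{-1}$ satisfy
\begin{enumerate}[(i)]
\item $\E P_\lambda=\alpha\,\mathrm{Id}$;
\item $\tr P_i\le m$ for all $i$, and $\Pr(\tau_\lambda<1)\le1/50$;
\item $\E\ip{x}{P_\lambda x}\le p$;
\item $\ip{\ell_{ij}}{\Sigma_j\ell_{ij}}\le2\eta^2$ whenever $i$ and $j$ lie in different simplices.
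\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\delta\|\ell_{ij}\|^2\le\eta^2$ for all $i,j$, and put $\Sigma_i=\E[xx^T\mid\lambda=i]+\delta\,\mathrm{Id}$. Then (iv) follows from Lemma~\ref{l:sep}, and it is preserved by changes of coordinates. Consider
\[
\Psi(R,\tau)=\E\big[\ln\det(\Sigma_\lambda+\tau_\lambda R)-m\ln\tau_\lambda\big]-\alpha\ln\det R
\]
for $R$ positive definite and all $\tau_i\in(0,1]$.

We claim that $\Psi$ attains its minimum. Let $r_1,\dots,r_p$ be the eigenvalues of $R$. Put $\vartheta_k=3\alpha/2$ if $r_k\ge1$ and $\vartheta_k=\alpha/2$ otherwise. Then
\[
\ln\det(\Sigma_i+\tau_iR)\ge\sum_k\ln(\delta+\tau_ir_k)\ge\sum_k\big(\vartheta_k\ln(\tau_ir_k)+(1-\vartheta_k)\ln\delta\big).
\]
Since $\sum_k\vartheta_k\le m/2$, we obtain
\[
\Psi(R,\tau)\ge\frac\alpha2\sum_k|\ln r_k|+\frac m2\,\E|\ln\tau_\lambda|-p|\ln\delta|.
\]
The sublevel sets of $\Psi$ are thus compact, which proves the claim.

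Take a minimizer and apply $R^{-1/2}$ to the points, replacing $\Sigma_i$ by $R^{-1/2}\Sigma_iR^{-1/2}$. In these coordinates the optimality condition in $R$ is (i). The optimality condition in $\ln\tau_i$ says that $\tr P_i\le m$, with equality if $\tau_i<1$. Since $\E\tr P_\lambda=m/50$ by (i), this gives (ii). Finally, $\E\ip{x}{P_\lambda x}\le\E\tr(P_\lambda\Sigma_\lambda)\le p$, because $P_i\Sigma_i\preceq\tau_i\mathrm{Id}$.
\end{proof}

We can now construct a test whose information about the class is large compared with the logarithm of its number of outcomes.

\begin{proposition}\label{p:test}
There are an absolute constant $C_0$ and a number $K_0$ depending only on $d$ with the following property. Put $c=C_0\,p^{2/3}(\ln p)^{3/2}$. Let $x$ be a random point of $X$ that lies in each simplex with probability at most $1/50$. Then some test $M$, of length at most $K_0$ and with $K$ outcomes, $2\le K\le K_0$, satisfies
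\[
I(M(x);\lambda(x))\ge\frac{2\ln K}{c}.
\]
\end{proposition}

\begin{proof}
Use the coordinates of Lemma~\ref{l:frame}; they are affine functions of the original point. Call $x$ \emph{far} if $\|x\|_\infty>p^2$ and \emph{near} otherwise. Let $\lambda'$ be a copy of $\lambda$ independent of $x$.

\medskip\noindent\emph{Case 1: $x$ is far with probability at least $1/50$.}
Put $\omega(i,x)=\ip{x}{P_ix}/\|x\|^2\in[0,1]$. We show that a far point has a much smaller value of $\omega$ for its own class than for an independent class, and then detect the difference with a short message.

Let $\theta(y)=\Pr(x\text{ is far and }\omega(\lambda',x)\ge y)$. By Lemma~\ref{l:frame}(i), $\int_0^1\theta(y)\,dy\ge\alpha/50$, so $\int_{\alpha/100}^1\theta(y)\,dy\ge\alpha/100$. Since $\alpha/100\ge1/p$, there is $y\in[1/p,1]$ such that $\theta=\theta(y)$ satisfies
\begin{equation}\label{e:theta}
y\,\theta\ge\frac{\alpha}{100\ln p}\ge\frac1p.
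\end{equation}
In contrast, Lemma~\ref{l:frame}(iii) and Markov's inequality give
\begin{equation}\label{e:own}
\Pr\big(x\text{ is far and }\omega(\lambda,x)>y/100\big)\le\Pr\big(\ip{x}{P_\lambda x}>p^3/100\big)\le100p^{-2}.
\end{equation}

Set $\rho=4\sqrt{m\ln p}$, $L=\lceil\exp(6\rho/y)\rceil$ and $B=\ln L$, so that $6\rho/y\le B\le7\rho/y$. Draw independent standard normal vectors $g_1,\dots,g_L$ in $\R^p$. The test $M$ has one outcome for near points. For a far point it returns the index $k$ that maximizes $\ip{g_k}{x}$. It has $K=L+1$ outcomes, and both $K$ and its length are bounded in terms of $d$.

Fix a far point $x$ and a class $i$, and write $v=x/\|x\|$ and $\omega=\omega(i,x)$. Let $G$ be the maximizing vector. The components of the $g_k$ orthogonal to $v$ are independent of their components along $v$. Adding an independent standard normal multiple of $v$ to the orthogonal component of $G$, we may therefore write
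\[
G=tv+Z,\qquad t=\xi-\ip{Z}{v},
\]
where $Z$ is a standard normal vector and $\xi$ is the maximum of $L$ independent standard normal numbers. With probability at least $1-p^{-2}$,
\[
\sqrt B\le t\le3\sqrt B,\qquad \ip{P_iv}{Z}^2\le6\,\omega\ln p,\qquad |\ip{Z}{P_iZ}-\tr P_i|\le2\sqrt{3m\ln p}+6\ln p.
\]
Indeed, the normal tail bounds give
\[
\Pr(\xi>2\sqrt B)\le e^{-B},\quad \Pr(\xi<1.2\sqrt B)\le\exp(-e^{B/4}),\quad \Pr(|\ip{Z}{v}|>0.2\sqrt B)\le2e^{-B/50},
\]
and each is at most $p^{-3}$ because $B\ge p^{1/3}$. The second condition fails with probability at most $2p^{-3}$ because $\|P_iv\|^2\le\omega$. So does the third, by Fact~\ref{f:LM}.

When the three conditions hold, $|2t\ip{P_iv}{Z}|\le t^2\omega/2+12\ln p$. Expanding $W=\ip{G}{P_iG}-\tr P_i$ then gives
\[
B\omega/2-\rho\le W\le14B\omega+\rho.
\]
Thus $W\ge2\rho$ if $\omega\ge y$, and $W<2\rho$ if $\omega\le y/100$.

Apply Fact~\ref{f:info} to $\mathcal E=\{(k,i):1\le k\le L,\ \ip{g_k}{P_ig_k}-\tr P_i\ge2\rho\}$. On average over the vectors $g_k$, we have $b\ge\theta-p^{-2}$, and $a\le101p^{-2}$ by \eqref{e:own}. As $\theta\ge1/p$, some choice of the vectors gives $I(M;\lambda)\ge\theta/3$. Since $\ln K\le8\rho/y$, inequality \eqref{e:theta} yields
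\[
\frac{\ln K}{I(M;\lambda)}\le\frac{24\rho}{y\theta}\le\frac{2400\,\rho\ln p}{\alpha}=O\big(p^{2/3}(\ln p)^{3/2}\big),
\]
with an absolute constant.

\medskip\noindent\emph{Case 2: $x$ is far with probability less than $1/50$.}
Let $\lambda''$ be a further independent copy of $\lambda$. Since $\ip{\ell_{ij}+\ell_{ji}}{x}=1$, exchanging $\lambda'$ and $\lambda''$ shows that $\Pr(\ip{\ell_{\lambda'\lambda''}}{x}\le1/2)\ge1/2$. By Lemma~\ref{l:frame}(ii), there is a class $j$ with $\tau_j=1$ and
\begin{equation}\label{e:half}
\Pr\big(\ip{\ell_{\lambda'j}}{x}\le1/2\big)\ge24/50.
\end{equation}

Let $U$ be the span of the eigenvectors of $\Sigma_j$ with eigenvalue at most $1$, and let $\Pi$ be the orthogonal projection onto $U$. These eigenvectors have eigenvalue at least $1/2$ for $P_j$, so $\dim U\le2m$. For a class $i$ outside the simplex of $j$, Lemma~\ref{l:frame}(iv) gives
\[
\|\ell_{ij}-\Pi\ell_{ij}\|^2\le\ip{\ell_{ij}}{\Sigma_j\ell_{ij}}\le2\eta^2.
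\]
Define $u_i(z)=\ip{\ell_{ij}}{z}$ for $z\in U$. A near point has norm at most $p^{5/2}$, so
\begin{equation}\label{e:proj}
|u_i(\Pi x)-\ip{\ell_{ij}}{x}|\le\sqrt2\,\eta\,p^{5/2}\le1/10\qquad\text{if } x \text{ is near}.
\end{equation}
For a class $i$ in the simplex of $j$, put $u_i=0$.

Apply Fact~\ref{f:cut} in $U$ to the set $\Pi X$ and the random affine function $u_{\lambda'}-2/3$. Call the resulting simplices \emph{cells}. The test $M$ returns the cell containing $\Pi x$, or an arbitrary cell if there is none. Its length is bounded in terms of $d$, and $\ln K=O(m\ln p)$ with an absolute constant. Let $\mathcal E$ be the set of pairs (cell, $i$) such that $u_i\le2/3$ on the whole cell.

If $x$ is near and lies outside the simplex of $j$, then $u_\lambda(\Pi x)\ge1-\eta-1/10>2/3$ by Lemma~\ref{l:sep} and \eqref{e:proj}. Hence $a\le2/50$. On the other hand, \eqref{e:half} and \eqref{e:proj} show that $u_{\lambda'}(\Pi x)\le3/5$ with probability at least $23/50$. As $\lambda'$ is independent of the cell of $x$, the function $u_{\lambda'}-2/3$ takes both signs on that cell with probability at most $1/50$. Hence $b\ge22/50$. Fact~\ref{f:info} gives $I(M;\lambda)\ge9/50$. In particular $K\ge2$, and $\ln K/I(M;\lambda)=O(p^{2/3}\ln p)$ with an absolute constant.
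\end{proof}

\section{Computing the piece that contains a point}\label{s:loc}

Proposition~\ref{p:test} makes progress only on average. We first use it to build a tree that answers almost all queries under a given distribution $\pi$ on $X$. We then combine a constant number of trees to answer every query.

Put
\[
\gamma=\frac1{100\,c\sqrt{K_0}},\qquad \kappa=1+\gamma\Big(1-\frac1c\Big),\qquad r=1-\frac\gamma\kappa\in(0,1).
\]
For $Y\subset X$, let $Y_i$ be the part of $Y$ in class $i$. When $\pi(Y)>0$, define a distribution $\pi_Y$ as follows. Choose a class $i$ with probability proportional to $\pi(Y_i)^r$, and then choose a point according to $\pi$ conditioned on $Y_i$. Algorithm~\ref{a:build} applies Proposition~\ref{p:test} to these reweighted distributions.

\begin{algorithm}[ht]
\caption{Building one search tree}\label{a:build}
\begin{algorithmic}[1]
\Function{build}{$Y$}
\If{$\pi(Y)<N^{-2c}$}
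  \State \textbf{return} a leaf marked \textsc{fail}
\ElsIf{some simplex $\Delta$ has $\pi_Y(\Delta)>1/50$}
  \State \textbf{return} a node that reports $\Delta$ if the query lies in $\Delta$, with child \Call{build}{$Y\setminus\Delta$}
\Else
  \State let $M$ be the test of Proposition~\ref{p:test} for the distribution $\pi_Y$
  \State \textbf{return} a node that evaluates $M$, with children \Call{build}{$Y\cap M^{-1}(k)$}, $1\le k\le K$
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

A simplex is reported only after checking that it contains the query, so the tree never gives a wrong answer.

\begin{lemma}\label{l:tree}
For every distribution $\pi$ on $X$, the tree \textsc{build}$(X)$ has depth $O(\log N)$ and size $O(N^{2c+1})$. The queries on which it fails have $\pi$-probability at most $N^{-\gamma/2}$.
\end{lemma}

\begin{proof}
Define the potential
\[
\Phi(Y)=\Big(\sum_i\pi(Y_i)^r\Big)^\kappa.
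\]
We have $r\kappa=1-\gamma/c$ and $(1-r)\kappa=\gamma$. Subadditivity and concavity of $t\mapsto t^r$ give
\begin{equation}\label{e:phi}
\Phi(Y)\ge\pi(Y)^{1-\gamma/c},\qquad \Phi(X)\le N^\gamma.
\end{equation}
We claim that the potentials of the children of a node $Y$ sum to at most $(1-\gamma/(3c))\Phi(Y)$. If the node checks a simplex, removing that simplex multiplies $\sum_i\pi(Y_i)^r$ by at most $49/50$, and the claim holds.

Suppose the node evaluates a test $M$, and take probabilities under $\pi_Y$. Write $q(k)=\Pr(M=k)$ and $q(k\mid i)=\Pr(M=k\mid\lambda=i)$. A nonempty child $Y^k=Y\cap M^{-1}(k)$ of positive probability has $\pi(Y^k_i)=q(k\mid i)\,\pi(Y_i)$. By Jensen's inequality,
\[
\frac{\Phi(Y^k)}{\Phi(Y)}=\Big(q(k)\,\E\big[q(k\mid\lambda)^{r-1}\,\big|\,M=k\big]\Big)^\kappa\le q(k)^\kappa\,\E\big[q(k\mid\lambda)^{-\gamma}\,\big|\,M=k\big].
\]
The other children have potential zero. Summing over $k$,
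\[
\sum_k\frac{\Phi(Y^k)}{\Phi(Y)}\le\E e^{\gamma V},\qquad V=-\ln q(M\mid\lambda)+\Big(1-\frac1c\Big)\ln q(M).
\]
Proposition~\ref{p:test} and $H(M)\le\ln K$ give
\[
\E V=-I(M;\lambda)+\frac{H(M)}c\le-\frac{\ln2}c.
\]
Also $|V|\le\max\{-\ln q(M\mid\lambda),-\ln q(M)\}$, so $\E e^{|V|/2}\le2\sqrt{K_0}$. Since $\gamma\le1/4$, we have $e^{\gamma V}\le1+\gamma V+16\gamma^2e^{|V|/2}$. Therefore
\[
\E e^{\gamma V}\le1-\frac{\gamma\ln2}c+32\gamma^2\sqrt{K_0}\le1-\frac\gamma{3c},
\]
which proves the claim.

It follows that the potentials at depth $t$ sum to at most $N^\gamma(1-\gamma/(3c))^t$. An internal node has $\Phi(Y)\ge N^{-2c}$ by \eqref{e:phi}, so the depth is $O(\log N)$. The sets $Y$ at one depth are disjoint, so each depth has at most $N^{2c}$ internal nodes. This gives the size bound.

A failing leaf has $\pi(Y)\le\Phi(Y)\,\pi(Y)^{\gamma/c}\le\Phi(Y)N^{-2\gamma}$. Summing over all depths bounds the failure probability by $(3c/\gamma)N^{-\gamma}$. This is at most $N^{-\gamma/2}$ when $C_d$ is large enough.
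\end{proof}

\begin{theorem}\label{t:loc}
There is an absolute constant $C$ such that the following holds for every fixed $d\ge2$, with $c_d=C\,d^{2/3}(\ln d)^{3/2}$. For any $n$ pairwise disjoint relatively open simplices in $\R^d$ whose vertices have $w$ bits, there is a data structure of size $O((nw^{d+1})^{c_d})$ that, given a point with $w$ bits, returns the simplex containing it or reports that there is none. The worst-case query time is $O(\log n+\log w)$.
\end{theorem}

In particular, for $w\le n^{1/d}$ the size is $n^{O(d^{2/3}\log^{3/2}d)}$ and the query time is $O(\log n)$.

\begin{proof}
The set $X$ is finite, so there are finitely many possible failure sets. By Lemma~\ref{l:tree} and the minimax theorem, there is a distribution on trees of the stated depth and size under which each fixed $x\in X$ fails with probability at most $N^{-\gamma/2}$. Put $D=d(d+1)$ and draw
\[
k=D+\lceil2(2c+3)D/\gamma\rceil
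\]
independent trees. We show that, with positive probability, no point of $X$ fails in all of them. The argument is a random sampling bound in the style of \cite{Cla87}.

List the affine functions used by the trees, together with those defining the facets of a box that contains $X$ in its interior. When $C_d$ is large, these can be indexed by a fixed set of at most $N^{2c+2}$ positions. Suppose $x\in X$ fails in all trees. Every tree behaves in the same way throughout the face of the hyperplane arrangement that contains $x$. That face is a relatively open polytope. Triangulating it without new vertices, we find a relatively open simplex $S\ni x$ contained in the face and spanned by at most $d+1$ vertices of the arrangement. Thus $S$ is determined by a sequence of $D$ positions, and the lexicographically first point of $X\cap S$ also fails in all trees.

Now fix a sequence of $D$ positions. The point it determines in this way, if any, depends on at most $D$ of the trees. The remaining trees all fail on that point with probability at most $N^{-\gamma(k-D)/2}\le N^{-(2c+3)D}$. There are at most $N^{(2c+2)D}$ sequences, so the total probability is less than one.

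Fix $k$ trees that together answer every point of $X$. A query runs through all of them. If they all fail, the point is in no simplex. Each node takes constant time, so a query takes $O(\log N)$ time, and the size is $O(N^{2c+1})$.

It remains to store the tests with finite precision. Consider one of their affine functions, and require a new affine function to be $\ge1$, $=0$ or $\le-1$ at each point with $w$ bits, according to the sign of the old one. This is a feasible linear system in $d+1$ unknowns whose coefficients have $w$ bits. It therefore has a solution with $O(w)$ bits, which we store instead.
\end{proof}

\begin{remark}
For $w=O(\log n)$, such a structure can be built in polynomial time, with a degree that depends on $d$ and on $w/\log n$. In that case $X$ has polynomial size, and there are polynomially many tests of length $K_0$ with $O(w)$-bit coefficients. Enumeration finds a test that multiplies the potential by at most $1-\gamma/(4c)$; the slack absorbs the rounding in evaluating $\Phi$. In place of the minimax theorem, one builds each new tree for the uniform distribution on the points not yet answered. Since each tree reduces their number by a factor $N^{\gamma/2}$, a constant number of trees suffices.
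\end{remark}

\section{Computing $\partial_\epsilon f(\xb)$}\label{s:eps}

Let $f:\R^d\to\R$ be a convex PLQ function. We assume that $\R^d$ is the union of $n$ full-dimensional polyhedra with disjoint interiors, called pieces, and that $f$ is given by a polynomial of degree at most two on each. Every piece is described by $O(1)$ inequalities; more complicated pieces must first be subdivided, and $n$ counts the result. The pieces need not meet face to face. All coefficients, and the query data $\xb$, $\epsilon$, $u$, $s$, have $w$ bits.

The algorithms below evaluate $f$ only at points with $O(w)$ bits. Intersect the pieces with a box of side $2^{O(w)}$ that contains all such points in its interior, and triangulate each intersection without new vertices. This gives $O(n)$ open simplices whose vertices have $O(w)$ bits. We store them as in Theorem~\ref{t:loc}, with $w$ replaced by $O(w)$.

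To evaluate $f$ at $y$, we locate the point $y'=y+(\delta,\delta^2,\dots,\delta^d)$, where $\delta=2^{-O(w)}$ is small enough. If $h$ is the affine function defining a facet of a simplex, then $h(y')$ is a nonzero polynomial in $\delta$ whose coefficients have $O(w)$ bits. So $h(y')\ne0$, and $h(y')$ has the sign of $h(y)$ whenever $h(y)\ne0$. Hence $y'$ lies in an open simplex whose closure contains $y$. We obtain a piece containing $y$, and with it $f(y)$. The gradient at $y$ of the polynomial of that piece is a limit of gradients of $f$, so it is a subgradient of $f$ at $y$.

For the support function, write $g(t)=f(\xb+tu)$, and let $g'(t)$ be the subgradient of $g$ obtained in this way. Put
\[
\psi(t)=\frac{g(t)-g(0)+\epsilon}t,\qquad e(t)=g(0)-g(t)+t\,g'(t).
\]
Call \emph{breakpoints} the endpoints of the intervals $\{t:\xb+tu\in\text{piece}\}$. They have $O(w)$ bits. We can therefore fix a power of two $T=2^{O(w)}$ such that all breakpoints are less than $T$ and distinct breakpoints differ by more than $1/T$. Algorithm~\ref{a:supp} then runs a dichotomic search on the ray, the analogue of the univariate search of \cite{KL19}.

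\begin{algorithm}[ht]
\caption{Computing the support function of $\partial_\epsilon f(\xb)$ in the direction $u$}\label{a:supp}
\begin{algorithmic}[1]
\Function{support}{$\xb,\epsilon,u$}
\If{$e(T)\le\epsilon$}
  \State \textbf{return} $\inf_{t\ge T}\psi(t)$, computed from the piece found at $T$
\EndIf
\State $t_1=0$; $t_2=T$
\While{$t_2-t_1>1/T$}
  \State $t=(t_1+t_2)/2$
  \State \textbf{if} $e(t)\le\epsilon$ \textbf{then} $t_1=t$ \textbf{else} $t_2=t$
\EndWhile
\State \textbf{return} $\inf\{\psi(t):t\in[t_1,t_2],\ t>0\}$, computed from the pieces found at $t_1$ and $t_2$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:eps}
Let $f:\R^d\to\R$ be a convex PLQ function with $n$ pieces, each given by $O(1)$ inequalities, and with $w$-bit coefficients, as above. There is a data structure of size $O((nw^{d+1})^{c_d})$ that, for $\xb$, $u$, $s$ and $\epsilon>0$ with $w$ bits,
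\begin{enumerate}[(i)]
\item computes $f(\xb)$ and a subgradient at $\xb$ in $O(\log(nw))$ time;
\item computes $\max\{\ip{s'}{u}:s'\in\partial_\epsilon f(\xb)\}$ exactly, as a rational number plus the square root of a rational number, in $O(w\log(nw))$ time;
\item decides whether $s\in\partial_\epsilon f(\xb)$ in $O(w\log(nw))$ time.
\end{enumerate}
For $w=O(\log n)$, the three worst-case times are $O(\log n)$, $O(\log^2n)$ and $O(\log^2n)$.
\end{theorem}

\begin{proof}
The size and (i) follow from Theorem~\ref{t:loc} and the discussion above.

For (ii), Fact~\ref{f:supp} reduces the problem to computing $\inf_{t>0}\psi(t)$. For $t,t'>0$, the subgradient inequality gives
\[
\psi(t')\ge g'(t)+\frac{\epsilon-e(t)}{t'},
\]
with equality at $t'=t$. Thus $\psi\ge\psi(t)$ on $(0,t]$ if $e(t)\le\epsilon$, and $\psi\ge\psi(t)$ on $[t,\infty)$ if $e(t)>\epsilon$. So Algorithm~\ref{a:supp} discards only ranges that do not affect the infimum.

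The piece found at $T$ covers $[T,\infty)$, since no breakpoint lies there. The pieces found at $t_1$ and $t_2$ cover the final interval $[t_1,t_2]$, since otherwise it would contain two distinct breakpoints. On one piece, $\psi(t)=a_1t+a_0+a_{-1}/t$ with rational coefficients. Its infimum over an interval is a value or limit at an endpoint, or equals $a_0+2\sqrt{a_1a_{-1}}$. This takes constant time, and the search makes $O(w)$ evaluations.

For (iii), put $\varphi(y)=f(y)-f(\xb)-\ip{s}{y-\xb}+\epsilon$. We must decide whether the convex set $\Omega=\{y:\varphi(y)<0\}$ is empty. On each piece, $\varphi$ is a convex quadratic function subject to $O(1)$ linear inequalities, and all coefficients have $O(w)$ bits. Either it attains its minimum at a solution of a linear optimality system, which can be chosen with $O(w)$ bits, or it decreases linearly along a ray described by $O(w)$ bits. So if $\Omega$ is nonempty, it contains a point with $O(w)$ bits, at which $\varphi\le-2^{-O(w)}$. As $\varphi$ is $2^{O(w)}$-Lipschitz near that point, $\Omega$ contains a ball of radius $2^{-O(w)}$ within distance $2^{O(w)}$ of the origin.

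Evaluating $\varphi$ and a subgradient at $y$ either shows that $y\in\Omega$, or shows that $\Omega$ is empty, or gives a halfspace through $y$ that contains $\Omega$. In fixed dimension, the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS88} therefore decides emptiness with $O(w)$ evaluations at points with $O(w)$ bits. Each iteration also approximates one square root, in $O(\log w)$ time.
\end{proof}

\begin{remark}
Suppose the conjugate $f^*$ is also finite-valued and is given in the same format with $O(n)$ pieces. Then membership takes $O(\log(nw))$ time, because $s\in\partial_\epsilon f(\xb)$ if and only if $f(\xb)+f^*(s)\le\ip{s}{\xb}+\epsilon$.
\end{remark}

\section{Extension to non-PLQ functions}\label{s:ext}

Theorem~\ref{t:loc} uses neither convexity nor the formulas on the pieces. Any continuous map defined by polynomials of bounded degree on pieces as in Section~\ref{s:eps}, with $w$-bit coefficients, can therefore be evaluated at $w$-bit points within the same storage and in $O(\log(nw))$ time. Piecewise affine control laws are an example.

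If such a function is real-valued and convex, Algorithm~\ref{a:supp} remains valid, because its analysis uses only the subgradient inequality and the spacing of the breakpoints. After $O(w\log(nw))$ time, it reduces the support function of $\partial_\epsilon f(\xb)$ to minimizing univariate rational functions of bounded degree on at most two intervals.

\section{Conclusion and future work}\label{s:conc}

For data of bounded precision, a point can be located among $n$ disjoint simplices in logarithmic time with a storage exponent of $O(d^{2/3}\log^{3/2}d)$. Combined with a dichotomic search, this gives exact polylogarithmic-time queries on the $\epsilon$-subdifferential of finite-valued convex PLQ functions with $O(\log n)$-bit data and pieces of bounded complexity, in every fixed dimension.

We have not proved a lower bound, and we do not know whether the exponent $2/3$ is optimal. It comes from balancing the two cases of Proposition~\ref{p:test}, and any better value of $c$ there would carry over to both theorems. Our argument also never uses the fact that the pieces of a PLQ function fill the space. Whether that fact allows near-linear storage for $d\ge4$ is not settled here.

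Two other questions remain. The first is to remove the dependence on $w$, which enters the point location bounds only through the number of classes. The second is to find a construction whose running time is close to the size of the structure.

\end{document}
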